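# Verifying location shifts in quantile regression for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression models for longitudinal data often treat individual effects as pure location shifts. We ask how many observations per individual are needed before this assumption, when true, is implied by the distribution of the data. We maintain only that individuals are sampled at random, that each individual's observations are i.i.d., and that covariates are bounded. Four observations suffice if the error characteristic function has no zeros. For the normal, $\chi^2_3$ and $t_3$ errors of Koenker's (2004) location-scale experiments the least numbers are two, three and four, the first under a bound on the joint density of the covariates. With a binary covariate that affects scale, these are also the least numbers for which within-individual differences determine the slope at a given quantile when the effects may depend on the quantile. In that design with normal errors, honest confidence sets based on differences of two or three observations shrink more slowly than every power of the number $n$ of individuals. With four observations the best rate is $n^{-1/4}$, up to logarithms.

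*AMS subject classifications:* 62G15; 62E10; 62J05

*Keywords:* Quantile regression; Fixed effects; Short panels; Mixtures; Identification

## 1. Introduction

Koenker [12] gave each individual in a longitudinal study one effect, shared by all conditional quantiles of the response. He regarded quantile-specific effects as beyond the reach of a short record, expressed doubts even about the location shift, and left open the analysis for a fixed number $m$ of observations per individual.

Later work has mostly taken one of two courses. The first lets the effects depend on the quantile and sends $m$ to infinity, as in Kato et al. [10], Galvao et al. [6], Chiang and Wu [3] and Arellano et al. [1]. The last of these also obtain consistency for fixed $m$ when the slope is the same at all quantiles. Under other quantile restrictions, Rosen [15] and Khan and Tamer [11] find that fixed $m$ generally yields only bounds. The second course assumes the location shift. Canay [2] shows that two observations then identify the slopes, by a deconvolution argument going back to Kotlarski [13].

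Suppose that the effects really are location shifts, but that we decline to assume it. Can a short panel establish the fact, and so recover the slopes? An analyst of growth data would like to know whether the children share one distributional shape, or only appear to because each was measured so few times.

We will see that, for errors with a nonvanishing characteristic function, four i.i.d. observations per individual exclude every other form of heterogeneity. Three do not in general. The three error laws in the simulations of [12] turn out to have three different thresholds. Below the threshold we construct, for a binary covariate that affects scale, a population with a different slope and exactly the same law of within-individual differences. No choice of loss, weights or penalty can separate the two uniformly in the effects. From the threshold on, there are confidence sets that are valid without the location shift and shrink to a point when it holds.

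## 2. Models and methods

An *individual* is a probability law $P$ for $z=(x,y)$, where $y$ is real and $x$ lies in a closed subset $\mathcal X$ of the unit ball of $\mathbb R^p$. A *population* $\Pi$ is a probability distribution over individuals. We draw $n$ individuals independently from $\Pi$, and $m$ independent observations $z_1,\dots,z_m$ from each. This is the sampling scheme of [1]. Expectation for one individual is written $E_P$, while $E_\Pi$ also averages over $P$. The letters $c,C$ denote positive constants.

### 2.1. A Gaussian prototype

Omit the covariates for a moment, and suppose that $y_1-y_2$ is normally distributed in the population. Then almost every individual is normal, with one common variance. This is the case $V=1$ of the following.

**Proposition.** *Let $G$ be a random distribution on $\mathbb R$ with characteristic function $\hat G$, let $G^s$ be the law of the difference of two independent draws from $G$, and let $V\ge0$ be a random weight. Suppose that $E[VG^s]\le C\,\mathcal N(0,2\sigma^2)$ as measures, and that $E[V|\hat G(t)|^2]\le Ce^{-\sigma^2t^2}$ for all $t$. Then, almost surely on $\{V>0\}$, $G$ is normal with variance $\sigma^2$.*

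**Proof.** Hardy's theorem [7] states that a function bounded by $Ce^{-y^2/(4\sigma^2)}$, whose Fourier transform is bounded by $Ce^{-\sigma^2t^2}$, is a multiple of $e^{-y^2/(4\sigma^2)}$. For any event $A$ this applies to the density of $E[1_AVG^s]$, so

$$E[1_AV|\hat G(t)|^2]=E[1_AV]\,e^{-\sigma^2t^2}.$$

Since $A$ is arbitrary, $|\hat G(t)|^2=e^{-\sigma^2t^2}$ almost surely on $\{V>0\}$, for rational $t$ and hence for all $t$. Cramér's theorem [4], that independent summands of a normal variable are normal, completes the proof. □

The first step expresses a known fact: the Gaussian is extremal among functions that are both positive and positive definite. See Jaming et al. [9].

### 2.2. Shifts and slopes

Fix $\tau\in(0,1)$ and put $\bar\tau=1-\tau$. We say that $\Pi$ *has slope* $b$ if for almost every $P$ there is an $a=a(P)$ with

$$P(y<a+x^\top b\mid x)\le\tau\le P(y\le a+x^\top b\mid x). \tag{2.1}$$

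This is the fixed effects model at one quantile. It leaves the other quantiles unrestricted.

Let $F(\cdot|x)$ be a conditional distribution with characteristic function $\varphi(t|x)$. An individual is a *shift of* $F$ if, for some $\alpha$, the law of $y-\alpha$ given $x$ is $F(\cdot|x)$. Throughout, $\Pi_0$ is a population of shifts of $F$. Its effect $\alpha$ and covariate law $Q$ may be dependent in any way. When $F$ has linear conditional quantiles we have Koenker's model, and our main example is his location-scale specification

$$y_{ij}=\alpha_i+x_{ij}^\top\theta+(1+x_{ij}^\top\gamma)u_{ij},\qquad \|\gamma\|<1, \tag{2.2}$$

with i.i.d. errors independent of the effects and covariates.

Let $L_m(\Pi)$ denote the law of

$$W_m=(x_1,\dots,x_m,\ y_2-y_1,\dots,y_m-y_1).$$

We say that *$m$ observations verify* $\Pi_0$ if every population $\Pi$ with $L_m(\Pi)=L_m(\Pi_0)$ consists almost surely of shifts of $F$. The competitor $\Pi$ need not have densities or moments, or even satisfy (2.1).

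Verification determines the slope under the usual rank condition.

**R.** $F(\cdot|x)$ has the unique $\tau$th quantile $\xi+x^\top\beta$, and $E_{\Pi_0}(x_1-x_2)(x_1-x_2)^\top$ is positive definite.

Indeed, if a shift of $F$ satisfies (2.1), then $x^\top(b-\beta)$ is constant under $P$. Thus $(x_1-x_2)^\top(b-\beta)=0$ almost surely, and $b=\beta$.

Using the levels of the responses cannot help uniformly in the effects. To see this, give each individual an additional independent shift, uniform on $[-K,K]$. Slopes are unchanged, and shifts of $F$ remain shifts of $F$. As $K\to\infty$, the total variation distance between the law of $(W_m,y_1)$ and the product of $L_m(\Pi)$ with that uniform law tends to zero. Lower bounds for procedures based on $W_m$ therefore apply to all procedures, in the worst case over the effects.

## 3. Two, three or four observations

We consider three alternative conditions.

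**A1.** $\varphi(t|x)\ne0$ for all real $t$ and all $x$.

**A2.** For some measurable $\ell$, $F(\cdot|x)$ is carried by $[\ell(x),\infty)$, and there are $c,k>0$ with

$$\Big|\int e^{i\zeta(y-\ell(x))}F(dy|x)\Big|\ge c(1+|\zeta|)^{-k}\quad\text{for all }x\text{ and }\operatorname{Im}\zeta\ge0 .$$

**A3.** $F(\cdot|x)=\mathcal N(\mu(x),\sigma^2(x))$ with $\sigma$ positive and continuous. For some probability measure $\lambda$, the law of $(x_1,x_2)$ under $\Pi_0$ is at most $C\lambda\otimes\lambda$.

Condition A2 covers gamma errors in (2.2). The covariate bound in A3 is automatic when $\mathcal X$ is finite. Condition A1 is customary in deconvolution, and something like it is needed. If a density $g$ has Fourier transform supported in $[-1,1]$ and $\omega>m$, the densities $g(y)\{1+\cos(\omega y+\vartheta)\}$ have the same law of differences for every $\vartheta$. Such examples are familiar from work on triple correlations [8].

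**Theorem 1.** *The population $\Pi_0$ is verified by four observations under* A1, *by three under* A2, *and by two under* A3.

**Proof.** Let $L_m(\Pi)=L_m(\Pi_0)$, and write $\varphi_P(t|x)$ for the conditional characteristic function of $y$ under $P$.

*Part 1: four observations.* For real $s,t$ and a bounded real function $h$, put

$$G(z_1,z_2)=h(x_1,x_2)\big\{\varphi(s|x_1)\varphi(t|x_2)e^{i(s+t)y_1}-\varphi(s+t|x_1)e^{isy_1+ity_2}\big\}.$$

Every shift of $F$ has $E_PG=0$. The product $G(z_1,z_2)\overline{G(z_3,z_4)}$ is a bounded function of $W_4$, so

$$E_\Pi|E_PG|^2=E_{\Pi_0}|E_PG|^2=0 .$$

Let $s,t$ run through the rationals, and $h$ through the indicators of a countable generating algebra. With $g_x(t)=\varphi_P(t|x)/\varphi(t|x)$, we obtain for almost every $P$

$$g_{x_1}(s+t)=g_{x_1}(s)\,g_{x_2}(t)$$

for almost all $(x_1,x_2)$ and, by continuity, all $s,t$. Taking $s=0$ shows that $g_x$ is a function $g$ free of $x$. It is continuous and multiplicative, with $g(0)=1$ and $g(-t)=\overline{g(t)}$. Hence $g(t)=e^{it\alpha}$ for a real $\alpha$.

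*Part 2: three observations.* Subtracting $\ell(x)$ from $y$, we may take $\ell=0$. Write a real $\chi\in C_c^\infty(\mathbb R)$ as $\chi(y)=\int\tilde\chi(t)e^{ity}dt$, and define

$$\chi_x(y)=\int\frac{\tilde\chi(t)e^{ity}}{\varphi(t|x)}\,dt .$$

By A2 these real functions are bounded in $L^\infty$ and in $L^2$, uniformly in $x$. They satisfy $\int\chi_x(y+v)F(dy|x)=\chi(v)$.

For bounded real $h$, the map $\nu(\chi)=E_P[h(x)\chi_x(y)]$ is a tempered distribution with Fourier transform

$$g(t)=E_P[h(x)e^{ity}/\varphi(t|x)].$$

Let $a\ge-\infty$ be the lower endpoint of the support of $y$ under $P$. We show that $\nu$ is supported at $a$.

If $y$ lies to the right of the support of $\chi$, then $\tilde\chi(\zeta)e^{i\zeta y}$ decreases faster than any power of $|\zeta|$ in the upper half-plane. There $1/\varphi(\zeta|x)$ is analytic and polynomially bounded, so Cauchy's theorem gives $\chi_x(y)=0$. Thus $\nu$ vanishes on $(-\infty,a)$.

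Next take $\chi$ supported in $(0,\infty)$, and consider

$$H=h(x_1)h(x_2)\int_{y_3}^\infty\chi_{x_1}(y_1-v)\,\chi_{x_2}(y_2-v)\,dv .$$

This is a bounded function of $W_3$, and

$$E_PH=\int P(y\le v)\,\nu\big(\chi(\cdot-v)\big)^2\,dv\ \ge0 .$$

For a shift of $F$ by $\alpha$, the first factor vanishes when $v<\alpha$. The second equals $\{\chi(\alpha-v)E_Ph\}^2$ and vanishes when $v\ge\alpha$. Hence $E_\Pi H=E_{\Pi_0}H=0$, and almost every $P$ has $\nu(\chi(\cdot-v))=0$ for all $v>a$. Letting $\chi$ run through a countable approximate identity shows that $\nu$ vanishes on $(a,\infty)$.

For $h=1$ we have $g(0)=1$, so $\nu\neq0$ and $a$ is finite. A distribution supported at a point is a finite combination of derivatives of the point mass. So, for each $h$, $g(t)$ is $e^{ita}$ times a polynomial. Equality of the laws of $W_2$ gives

$$E_\Pi|g(t)|^2=E_{\Pi_0}h(x_1)h(x_2)\quad\text{for all }t.$$

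Therefore $\int|g(t)|^2(1+t^2)^{-1}dt<\infty$ almost surely, and the polynomial is the constant $g(0)=E_Ph$. A countable family of $h$ now yields $\varphi_P(t|x)=e^{ita}\varphi(t|x)$.

*Part 3: two observations.* Subtract $\mu(x)$ from $y$. Let $I_k(x)$ be the dyadic cube of side $2^{-k}$ containing $x$. Cubes that are $\lambda$-null are almost surely $Q$-null and may be ignored.

The martingale $q_k(x)=Q(I_k(x))/\lambda(I_k(x))$ satisfies $E_\Pi\int q_k^2\,d\lambda\le C$ by A3. Since $\int q_k^2\,d\lambda$ increases with $k$, it is almost surely bounded. Hence $Q$ has a density $q$ with respect to $\lambda$. Martingale convergence, applied to a countable convergence-determining class, gives

$$P(I_k(x)\times\cdot)/\lambda(I_k(x))\to q(x)P(\cdot|x)\quad\text{weakly} \tag{3.1}$$

for $\Pi\otimes\lambda$-almost every $(P,x)$. Fix an $x$ for which (3.1) holds $\Pi$-almost surely.

Let $h$ be either a bounded continuous nonnegative function or $h(y)=\cos ty$. In both cases

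$$V_k=\lambda(I_k(x))^{-2}E_P\big[1\{x_1,x_2\in I_k(x)\}\,h(y_1-y_2)\big]$$

is nonnegative, as is the integral of $h$ against any centered normal law. The mean of $V_k$ is determined by $L_2$. Fatou's lemma, (3.1) and A3 give

$$E_\Pi\Big[q(x)^2\int h\,dP(\cdot|x)^s\Big]\le\liminf_k E_{\Pi_0}V_k\le C\int h\,d\mathcal N(0,2\sigma^2(x)).$$

The Proposition applies with $V=q(x)^2$. So $P(\cdot|x)=\mathcal N(a_P(x),\sigma^2(x))$ for almost every $P$ and $Q$-almost every $x$. Comparing the second moments of $y_1-y_2$ under the two populations gives $E_\Pi\{a_P(x_1)-a_P(x_2)\}^2=0$, so $a_P$ is constant. □

The closest antecedent is due to Vandermeulen and Scott [17]. They prove that a finite mixture of linearly independent laws is determined, among finite mixtures of any order, by groups of four observations, and that three need not suffice. Part 1 and Theorem 2 below are counterparts for a continuum of shifts with covariates, and Part 1 uses only differences. Kotlarski-type results compare one shift model with another, and say nothing about competitors outside that class.

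### 3.1. Lower bounds

The counterexamples subtract a small multiple of one translate of $F$ from another. This requires a condition on the tails.

**B1.** For each $d>0$ there is a $C_d$ such that $F(\cdot-d|x)\le C_dF(\cdot|x)$ as measures, for all $x$.

**B2.** The same holds for every real $d$.

In (2.2), $\chi_3^2$ errors satisfy B1. Student, logistic and Laplace errors satisfy B2.

**Theorem 2.** *Let $m=2$ under* B1, *or $m=3$ under* B2. *Then $m$ observations do not verify $\Pi_0$. If $\alpha$ is not a function of $Q$, there is moreover a population with the same law of $(z_1,\dots,z_m)$ as $\Pi_0$ that does not consist of shifts of any one conditional distribution.*

**Proof.** Since $L_m(\Pi_0)$ does not depend on the effects, it suffices to prove the second assertion. Draw $Q$, draw two effects independently given $Q$, and order them as $\alpha\le\alpha'$. Let $P_\kappa$ have covariate law $Q$ and conditional distribution

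$$(1-\kappa)F(\cdot-\alpha|x)+\kappa F(\cdot-\alpha'|x).$$

A Bernoulli$(1/2)$ weight $\kappa$ reproduces $\Pi_0$. But $P_\kappa^{\otimes m}$ is a polynomial of degree $m$ in $\kappa$. Any weight with the same first $m$ moments therefore gives the same law of the data.

Put $d=\alpha'-\alpha$. Choose $r>1/2$, measurably in $d$, so that $P_\kappa$ is nonnegative at $\kappa=1/2-r$, and under B2 also at $\kappa=1/2+r$.

- For $m=2$, let $\kappa-1/2$ take the values $-r$ and $1/(4r)$, with mean zero.
- For $m=3$, let it take the values $\pm r$ with probability $1/(8r^2)$ each, and $0$ otherwise.

In both cases the first $m$ moments match.

The conditional characteristic function of $P_\kappa$ has squared modulus

$$|\varphi(t|x)|^2\{1-2\kappa(1-\kappa)(1-\cos td)\}.$$

Here $\kappa(1-\kappa)$ takes both signs, and $d>0$ with positive probability. The resulting individuals share a covariate law but are not translates of one another. □

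Changing the slope is harder, because every individual in the competing population must have the same wrong slope. We do this for a binary covariate. Write $F_x=F(\cdot|x)$, $\xi_x=F_x^{-1}(\tau)$ and $\beta(\cdot)=F_1^{-1}-F_0^{-1}$.

**B3.** $\mathcal X=\{0,1\}$. Each $F_x$ has a density $f_x$ that is continuously differentiable near $\xi_x$ and outside a bounded set, with $f_x,f_x'\to0$ at $\pm\infty$. The values $f_0(\xi_0)$ and $f_1(\xi_1)$ are positive and unequal.

The last requirement says that $\beta'(\tau)\ne0$, so the covariate effect varies with the quantile.

**Theorem 3.** *Assume* B3. *Let $m=2$ under* B1, *or $m=3$ under* B2. *For every $b$ in a nondegenerate interval with endpoint $\beta(\tau)$, some population $\Pi$ with slope $b$ has $L_m(\Pi)=L_m(\Pi_0)$.*

**Proof.** For a large spacing $d$ and real weights with $w_1+w_2+w_3=1$, put

$$F_x^w(y)=\sum_{l=1}^3w_lF_x(y-ld).$$

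The new individuals have conditional distributions $F_x^w$, and covariate laws drawn as under $\Pi_0$. The weight $w$ is drawn independently, close to one of the unit vectors $e_1,e_2,e_3$.

For $w$ near $e_k$, the equation $F_x^w(q)=\tau$ has a $C^2$ solution $q_x(w)$ near $\xi_x+kd$. Define $\delta_k(w)$ by

$$q_1(w)-q_0(w)=\beta(\tau+\delta_k(w)).$$

As $d\to\infty$, the functions $F_x(\cdot+(k-l)d)$ with $l\ne k$ converge in $C^2$ near $\xi_x$ to the constants $1\{l<k\}$. By implicit differentiation, the first two derivatives of $\delta_k$ at $e_k$ converge to those of

$$\delta_k^\infty(w)=\frac{\tau-\sum_{l<k}w_l}{w_k}-\tau . \tag{3.2}$$

*Part 1: $m=2$.* Set $w_3=0$. The law of $W_2$ is unchanged provided that $Ew_1w_2=0$. By (3.2), for large $d$, $\delta_1$ has positive derivative in $w_2$ at $e_1$, and $\delta_2$ has negative derivative in $w_1$ at $e_2$.

Each small $\delta<0$ is therefore attained at a point near $e_1$ with $w_2<0$, and at a point near $e_2$ with $w_1>0$. The first gives probability laws by B1, and the second is an ordinary mixture. Their products $w_1w_2$ have opposite signs, so a suitable random choice between them has $Ew_1w_2=0$. Both have slope $\beta(\tau+\delta)$.

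*Part 2: $m=3$.* Expand the threefold product, and collect the terms that differ by a common shift. The law of $W_3$ is unchanged if the five polynomials

$$S_1=w_1^2w_2+w_2^2w_3,\qquad S_2=w_1^2w_3,\qquad S_0=w_1w_2w_3,$$

$$S_{-1}=w_1w_2^2+w_2w_3^2,\qquad S_{-2}=w_1w_3^2$$

have mean zero. The remaining coefficient, $\sum w_l^3$, then has mean one. Equivalently we need $ES=0$, where

$$S=(S_2,\ S_1+S_2,\ S_{-2},\ S_0,\ U),\qquad U=\tau(S_1+S_2)-\bar\tau(S_{-1}+S_{-2}).$$

Near $e_k$ use the coordinates $(u,\delta)$, where $\delta=\delta_k(w)$ and $u$ is $w_3$, $w_1+w_3$ or $w_1$ for $k=1,2,3$ respectively. By (3.2) these are $C^2$ coordinates when $d$ is large. Denote the inverse map by $\Gamma_k(u,\delta)$. In the limiting case (3.2), direct substitution gives the following, with errors $O(|u|^3+|u\delta|+\delta^2)$.

| $k$ | $\Gamma_k(u,\delta)$ | $\partial_u(S_2,S_1+S_2,S_{-2})$ at $0$ | $S_0$ | $U$ |
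|---|---|---|---|---|
| 1 | $(1-\delta/\tau,\ \delta/\tau-u,\ u)$ | $(1,0,0)$ | $-u^2$ | $\delta-2\bar\tau u^2$ |
| 2 | $(\tau u-\delta,\ 1-u,\ \bar\tau u+\delta)$ | $(0,\bar\tau,0)$ | $\tau\bar\tau u^2$ | $\delta+(\tau^3-\bar\tau^3)u^2$ |
| 3 | $(u,\ -u-\delta/\bar\tau,\ 1+\delta/\bar\tau)$ | $(0,0,1)$ | $-u^2$ | $\delta+2\tau u^2$ |

Let $w$ take the six values $\Gamma_k(u_k\pm\sqrt{s_k},\delta)$ with equal probabilities. All six have slope $\beta(\tau+\delta)$.

If $G$ is $C^2$, the average of $G(u\pm\sqrt s,\delta)$ is $C^1$ on $s\ge0$, with $s$-derivative $G_{uu}/2$ at $s=0$. It extends to a $C^1$ function for $s<0$ by odd reflection about its value at $s=0$. Thus $3ES$ is a $C^1$ function of $(u_1,u_2,u_3,s_1,s_2,s_3,\delta)$ that vanishes at the origin. In the limiting case its last two components have linear parts

$$-s_1+\tau\bar\tau s_2-s_3,\qquad 3\delta-2\bar\tau s_1+(\tau^3-\bar\tau^3)s_2+2\tau s_3 . \tag{3.3}$$

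Together with the third column of the table, this shows that the Jacobian in $(u_1,u_2,u_3,s_2,\delta)$ is block triangular and nonsingular.

Set $(s_1,s_3)=(\varepsilon,0)$ if $\tau\le1/2$, and $(s_1,s_3)=(0,\varepsilon)$ otherwise. Equating (3.3) to zero gives $ds_2/d\varepsilon=1/(\tau\bar\tau)>0$. It also gives $d\delta/d\varepsilon>0$ in the first case and $d\delta/d\varepsilon<0$ in the second.

The nonsingularity and these strict inequalities involve only the first two derivatives of the $\delta_k$ at $e_k$. They therefore persist for a large finite $d$, which we now fix. For small $\varepsilon>0$, the implicit function theorem supplies an exact solution of $ES=0$, continuous in $\varepsilon$, with

$$s_2>0,\qquad |\delta|\asymp\varepsilon,\qquad \min_k\|w-e_k\|=O(\sqrt\varepsilon). \tag{3.4}$$

Under B2 the $F_x^w$ are probability laws once $\varepsilon$ is small. This is the only use of B2. □

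The competing densities are combinations of three translates of the true ones, and so are just as smooth.

The slope can also be changed while the entire law of the data, levels included, is preserved. Let $F_0$ have density $(1+|y|)e^{-|y|}/4$. Its characteristic function is $(1+t^2)^{-2}$, and its unit translates have density ratio at most $e<3$. Let $\alpha$ be Bernoulli$(1/2)$, independent of the covariates. Let $\kappa$ equal $-1/2,\,1/2,\,3/2$ with probabilities $1/8,\,3/4,\,1/8$, and let $q_\kappa$ be the $\tau$th quantile of $(1-\kappa)F_0+\kappa F_0(\cdot-1)$.

None of the points $q_\kappa$, $q_\kappa-1$ equals $\xi_0$, because $\kappa\notin\{0,1\}$. Form $F_1$ by adding to $F_0$ a small smooth bump, of compact support, that is nonzero at $\xi_0$ and vanishes at these six points. The shift population then satisfies A1 and has a nonzero slope. The individuals $(1-\kappa)F_x+\kappa F_x(\cdot-1)$ all have slope zero and, as in Theorem 2, give the same law of $(z_1,z_2,z_3)$.

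**Corollary.** *In model* (2.2), *the least number of observations that verifies $\Pi_0$ is two for normal errors (under the covariate bound in* A3*), three for $\chi^2_3$ errors, and four for $t_3$ errors. Suppose in addition that $\mathcal X=\{0,1\}$, that $x_1\ne x_2$ with positive probability, and that $\gamma\ne0$. Then, for every $\tau$, these are also the least $m$ for which $L_m(\Pi_0)$ is compatible with only one slope in* (2.1).

**Proof.** Normal errors satisfy A3, and $W_1$ contains no responses. The $\chi_3^2$ law has transform $(1-2i\zeta)^{-3/2}$, and satisfies A2 and B1. The $t_3$ law has characteristic function $(1+\sqrt3|t|)e^{-\sqrt3|t|}$, and satisfies A1 and B2. In the binary design all three satisfy R and B3. Apply Theorems 1–3. □

## 4. Asymptotics for fixed $m$

Fix $m\ge2$ and a closed ball $B\subset\mathbb R^p$ with $\beta$ in its interior. A confidence set is *honest at level* $1-\eta$ if, for every $b\in B$ and every population with slope $b$, it contains $b$ with probability at least $1-\eta$.

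Let $n\ge3$ and $T=\log n$. For $b\in B$ put $r_j=y_j-x_j^\top b$ and

$$J_b=\frac{1+x_1^\top x_2}{2T}\int_T^n\cos\{t(r_1-r_2)\}\,\frac{dt}t .$$

For two laws of $W_m$, let $D(L,L')$ be the supremum of $|\int f\,d(L-L')|$ as $f$ ranges over the $J_b$ and the indicators of lower orthants.

The orthants form a Vapnik–Chervonenkis class. The $J_b$ are bounded by one and are $2n$-Lipschitz in $b$, so Hoeffding's inequality on a grid of mesh $n^{-2}$ controls them uniformly. Hence there is a $C_0=C_0(p,m,B)$ such that, under every population, the empirical law $\hat L$ satisfies

$$D(\hat L,L_m(\Pi))\le\epsilon_n:=C_0\sqrt{T/n} \tag{4.1}$$

with probability at least $1-1/n$. It follows that

$$\mathcal C_n=\{b\in B:\ D(\hat L,L_m(\Pi))\le\epsilon_n\text{ for some }\Pi\text{ with slope }b\}$$

is honest at level $1-1/n$. Its definition does not involve $F$.

**Theorem 4.** *Assume* R, *and suppose that $m$ observations verify $\Pi_0$. There are numbers $\rho_n\to0$ such that, under $\Pi_0$ and with probability at least $1-1/n$, $\mathcal C_n$ lies within distance $\rho_n$ of $\beta$. In model* (2.2) *with standard normal errors and $m\ge4$, one may take $\rho_n=Cn^{-1/4}(\log n)^C$.*

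**Proof.** On the event (4.1) for $\Pi_0$, each $b\in\mathcal C_n$ is the slope of a population $\Pi$ with

$$D(L_m(\Pi),L_m(\Pi_0))\le2\epsilon_n . \tag{4.2}$$

We bound $\|b-\beta\|$ for such populations. Translate each individual by the least $a$ satisfying (2.1), so that zero is a conditional $\tau$th quantile of $r=y-x^\top b$. Then, for every $K>0$,

$$\min(\tau,\bar\tau)\,P(|r|>K)\le P^{\otimes2}(|r_1-r_2|>K). \tag{4.3}$$

*Part 1: consistency.* If the first assertion fails, then along a subsequence there are $\Pi_n$ satisfying (4.2) with slopes $b_n\to b\ne\beta$. The laws $L_m(\Pi_n)$ converge weakly to $L_m(\Pi_0)$. By (4.3) the mean measures $\int P\,d\Pi_n$ are tight, and hence so are the $\Pi_n$. Any limit point $\Pi$ has $L_m(\Pi)=L_m(\Pi_0)$.

The normalized quantile restriction says that, for all continuous $h\ge0$,

$$E_P[h(x)1\{y<x^\top b\}]\le\tau E_Ph,\qquad E_P[h(x)1\{y>x^\top b\}]\le\bar\tau E_Ph .$$

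The left sides are lower semicontinuous in $(b,P)$, so the restriction defines a closed set. Thus $\Pi$ has slope $b$. Verification and R give $b=\beta$, a contradiction.

*Part 2: the normal rate.* The symbol $\lesssim$ will hide constants and powers of $T$. By (4.2), (4.3) and the normal tails, $E_\Pi P(|r|>T)\lesssim n^{-1/2}$. Clipping $r$ at $\pm T$ preserves the quantile restriction, and changes $L_m(\Pi)$ by $\lesssim n^{-1/2}$ in total variation. We may therefore assume that $|r|\le T$ and $D(L_m(\Pi),L_m(\Pi_0))\lesssim n^{-1/2}$.

Write

$$\sigma(x)=1+x^\top\gamma,\quad \mu(x)=x^\top(\theta-b),\quad v=r-\mu(x),\quad A=E_Pv,\quad \tilde x=(1,x^\top)^\top.$$

For $0\le s\le t\le T$ put

$$G_{s,t}(z_1,z_2)=\tilde x_1\,e^{it\mu(x_1)-\sigma^2(x_1)(t^2-s^2)/2}\,\{i(v_1-v_2)+s\sigma^2(x_1)\}\,e^{isv_1}.$$

Its mean is zero for every shift of $F$, by the differential equation for the normal characteristic function.

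Now $\|E_PG_{s,t}\|^2$ is the mean of $G_{s,t}(z_1,z_2)^\top\overline{G_{s,t}(z_3,z_4)}$, a smooth function of $W_4$. Multiply this function by a smooth cutoff, supported in a box of side $O(T)$, that equals one when the covariates lie in $\mathcal X$ and the differences are at most $3T$ in absolute value. For large $n$ the mean under $\Pi$ is unchanged, and the mean under $\Pi_0$ changes by $o(1/n)$. The mixed derivative of the product, taken once in each coordinate, has $L^1$ norm $\lesssim1$. Integration by parts against the two distribution functions then gives

$$E_\Pi\|E_PG_{s,t}\|^2\lesssim n^{-1/2}. \tag{4.4}$$

Define

$$\Delta_P(t)=E_P\big[\tilde x\{e^{itr}-e^{it(A+\mu(x))-\sigma^2(x)t^2/2}\}\big].$$

Differentiating $e^{is(v-A)-\sigma^2(x)(t^2-s^2)/2}$ in $s$ shows that

$$\Delta_P(t)=\int_0^te^{i(t-s)A}E_PG_{s,t}\,ds .$$

By (4.4), $E_\Pi\|\Delta_P(t)\|\lesssim tn^{-1/4}$ for $t\le T$. For the higher frequencies,

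$$E_\Pi\int_T^n\|E_P\tilde xe^{itr}\|^2\,\frac{dt}t=2T\,E_\Pi J_b\lesssim n^{-1/2},$$

since $E_{\Pi_0}J_b=o(1/n)$. The normal term in $\Delta_P$ is $o(1/n)$ on this range. The Cauchy–Schwarz inequality now yields

$$E_\Pi\int_0^n\|\Delta_P(t)\|\,\frac{dt}t\lesssim n^{-1/4}. \tag{4.5}$$

We use Esseen's inequality [5, XVI.3]. If two finite measures have equal mass and transforms $\hat F,\hat G$, and the second has density at most $M$, their distribution functions differ by at most

$$\frac2\pi\int_0^n|\hat F(t)-\hat G(t)|\,\frac{dt}t+\frac{24M}{\pi n}.$$

Apply it to the law of $r$ weighted by $1$, and by each $1+x^{(k)}$, where $x^{(k)}$ is a coordinate of $x$. Evaluate at zero from both sides, and use the quantile restriction and (4.5). With $z_\tau=\Phi^{-1}(\tau)$ and $\beta=\theta+\gamma z_\tau$, the result is

$$E_\Pi\|E_P\tilde x\psi(x)\|\lesssim n^{-1/4}, \tag{4.6}$$

where

$$\psi(x)=\tau-\Phi\big(z_\tau-l(x)/\sigma(x)\big),\qquad l(x)=A+z_\tau+x^\top(\beta-b).$$

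The function $\psi$ has the sign of $l$, and $|\psi|\ge c\min(|l|,1)$. Write $\beta-b=\rho\mathbf e$ with $\rho>0$ and $\|\mathbf e\|=1$, and recall that $\rho$ is bounded. If $|A+z_\tau|\ge2\rho$, then $l$ has constant sign and $|E_P\psi|\ge c\rho$. Otherwise

$$3\rho\,\|E_P\tilde x\psi\|\ge E_Pl\psi\ge cE_Pl^2\ge c\rho^2\operatorname{Var}_P(x^\top\mathbf e).$$

In both cases $\|E_P\tilde x\psi\|\ge c\rho\operatorname{Var}_P(x^\top\mathbf e)$. The mean of this variance under $\Pi$ is $\frac12E_\Pi\{(x_1-x_2)^\top\mathbf e\}^2$. For large $n$ this is bounded away from zero, uniformly in $\mathbf e$, by R and (4.2). So (4.6) gives $\rho\lesssim n^{-1/4}$. □

Comparing characteristic functions through their differential equation is the Stein–Tikhomirov device [16]. The next result shows that the fourth observation is needed for a polynomial rate, although two already verify the normal model.

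**Theorem 5.** *Consider* (2.2) *with standard normal errors, $\mathcal X=\{0,1\}$, $\gamma\ne0$ and fixed $m$. There is a sequence $b_n$ such that every confidence set based on $W_m$ and honest at level $1-\eta$ contains both $\beta$ and $b_n$ with probability at least $1-2\eta-o(1)$ under $\Pi_0$. For large $n$,*

$$|b_n-\beta|\ge\begin{cases}\exp(-C\sqrt{\log n}),& m\le3,\\[2pt] c\,n^{-1/4}/\log n,& m\ge4.\end{cases}$$

**Proof.** It suffices to find populations with slopes $b_n$ for which the law of the $n$ copies of $W_m$ is within $o(1)$, in total variation, of the law under $\Pi_0$.

*Part 1: $m\le3$.* Condition B3 holds. Part 2 of the proof of Theorem 3 therefore supplies signed laws $F_x^w$ that reproduce $L_3(\Pi_0)$ exactly and satisfy (3.4).

The density ratios of the translates involved are at most $Ce^{C|y|}$. So $F_x^w$ has a positive density on $|y|\le c\log(1/\varepsilon)$, and its total variation outside that interval is at most $C\exp\{-c'\log^2(1/\varepsilon)\}$. Restrict it to the interval, and rescale on the two sides of $q_x(w)$ to restore the masses $\tau$ and $\bar\tau$.

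We now have a population of probability laws whose slope differs from $\beta$ by an amount of order $\varepsilon$. Its law of $W_3$ is within $C\exp\{-c'\log^2(1/\varepsilon)\}$ of $L_3(\Pi_0)$. This distance is $o(1/n)$ for $\varepsilon=\exp(-C'\sqrt{\log n})$ with $C'$ large.

*Part 2: $m\ge4$.* When $x=1$, multiply the density of the error $u$ by $1+h(u)$, where

$$h(u)=a\{\sin\omega(u-z_\tau)-E\sin\omega(u-z_\tau)\},\qquad a=\frac{n^{-1/4}}{\sqrt{\log n}},\qquad\omega=C\sqrt{\log n}.$$

Integration by parts shows that the distribution function at $z_\tau$ changes by $-a\Phi'(z_\tau)/\omega+O(a/\omega^2)$. The slope thus moves by an amount of order $a/\omega$.

The likelihood ratio for $W_m$ is $E[\prod_{j:x_j=1}\{1+h(u_j)\}\mid W_m]$. Given $W_m$, each $u_j$ is normal with variance bounded away from zero. The terms linear in $h$ are therefore $O(e^{-c\omega^2})$, which is $O(1/n)$ for large $C$. The other nonconstant terms are $O(a^2)$. The chi-squared divergence per individual is $O(a^4)=o(1/n)$, as required. □

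The exponent $1/4$ has the same source as in Li's [14] honest confidence regions: a squared discrepancy can be estimated only to order $n^{-1/2}$.

## 5. Extensions

Under A1 the least verifying number is always two, three or four, but we have not classified all error laws. In our three examples it equals two plus the number of directions in which the law dominates its own translates. It would be interesting to know how far that rule extends.

Theorems 3 and 5 concern a binary covariate and a slope restriction at one quantile. Continuous covariates, or a common slope function at all quantiles, restrict the competing populations further and might lower the threshold for the slope. Optimal rates for $\chi^2_3$ and $t_3$ errors remain open. Membership in $\mathcal C_n$ is a linear feasibility problem in $\Pi$, but an infinite-dimensional one, and we offer no practical algorithm.

Finally, the proof of Theorem 1 relies on an individual's observations being i.i.d. Growth studies with fixed visit schedules or serial dependence would need a different argument.
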